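# SPARQL for a Computable Web of Linked Data: The Limits of Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartig showed that a core SPARQL query over a possibly infinite Web of Linked Data, under full-Web semantics, is eventually computable if and only if it is monotonic. Infinite Webs enter his model because servers generate documents on request, and such servers produce only computable Webs. We determine how far the characterization survives when both properties are required only on the Webs that servers can generate.

For the Webs computable from an oracle $X$, and for queries whose OPT operators are nested to depth at most $d$, the characterization holds if and only if $d\le 2$ or $X$ computes a completion of Peano arithmetic. For ordinary servers it fails as badly as possible. There is one Web, with documents generated in polynomial time, on which for every $d\ge3$ every $\Pi^0_d$ set is the result of a query of depth at most $d$ that is monotonic on computable Webs. Non-monotonic queries of that depth define no further sets of numbers. This lower bound also holds under the reachability-based semantics $c_{\mathsf{All}}$ and $c_{\mathsf{Match}}$.

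## 1 Introduction

A system that queries Linked Data on the Web learns about its input by looking up URIs, and it may never finish doing so. The natural requirement for such a system is *eventual computability*: it reports only correct solutions, and it reports each solution after finitely many steps. Hartig [7] characterized the core SPARQL queries that meet this requirement under full-Web semantics. They are the monotonic ones, whose solutions persist when documents are added. He also showed that monotonicity suffices under reachability-based semantics.

These results quantify over all countable Webs. However, the reason for admitting infinite Webs is that a server may run a program which generates documents. A Web that arises in this way is computable. One would therefore like to strengthen the results so that monotonicity has to hold only on computable Webs. The analogous statement for finite Webs is true, since a system eventually retrieves all of a finite Web. We show that the statement for computable Webs is false.

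**Contributions.** The following example explains what a counterexample has to achieve.

*Example 1.* A server publishes, for each $n$, a document with the triple $(u_n,\mathsf{next},u_{n+1})$. Consider the condition that there is a $\mathsf{next}$ triple and that every object of such a triple is the subject of one. The condition holds on this Web and fails on every finite part, so no finite number of lookups confirms it. This agrees with Hartig's theorem, because one further document with a dangling $\mathsf{next}$ triple falsifies the condition.

We construct a query that likewise has no finite confirmation, but whose solutions can be destroyed only by adding noncomputable data. We also prove matching positive results.

- Under full-Web semantics, monotonicity characterizes eventual computability on the $X$-computable Webs, for queries of OPT depth at most $d$, exactly when $d\le2$ or $X$ has PA degree (Theorem 1).
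- From depth 3 on, monotonicity on computable Webs gives no improvement over the general arithmetical upper bound. On one fixed computable Web, such queries of depth at most $d$ define exactly the $\Pi^0_d$ sets of numbers (Theorem 2).
- The second result also holds under $c_{\mathsf{All}}$-semantics and $c_{\mathsf{Match}}$-semantics (Theorem 3).

**Related Work.** Machine models for Web queries go back to Abiteboul and Vianu [1], who introduced eventual computability, and to Mendelzon and Milo [13]. The closest work to ours is [7], whose data model, query semantics, and evaluation algorithm we use. Later work such as LDQL [8] studies richer languages for Linked Data. Arenas and Ugarte [4] apply classical model theory to forms of monotonicity over possibly infinite RDF graphs. We know of no earlier analysis of monotonicity on computable Webs.

Computable databases were studied by Hirst and Harel [9], and Stolboushkin [16] examined the failure of classical model-theoretic theorems over computable structures. Failures of preservation theorems over *finite* structures are well known [17, 2, 5]. They concern equivalence to a syntactic fragment, and they do not obstruct evaluation on finite Webs.

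Our construction borrows two ideas. Controlling a partial successor relation by universal axioms about an order comes from Tait's counterexample [17]. Reading a separating set from an infinite element is the argument behind Tennenbaum's theorem [18]; see [11, 6] for recent variants. What we add is a condition of OPT depth 3 that turns these ideas into monotonicity under the insertion of triples, including triples that obey none of the axioms.

**Structure of the paper.** Section 2 contains preliminaries, and Section 3 introduces computable Webs. Sections 4 and 5 treat full-Web semantics and reachability-based semantics. Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

A *term* is a URI, a blank node, or a literal. The three sets are countably infinite and effectively encoded. An RDF triple has a URI or blank node as subject, a URI as predicate, and any term as object. A *graph* $G$ is a possibly infinite set of RDF triples, and $\mathrm{terms}(G)$ is the set of terms in it.

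We use core SPARQL [14], as in [7]. *Expressions* are built from triple patterns without blank nodes by AND, UNION, OPT, and FILTER. Filter conditions are Boolean combinations of $?x=c$, $?x={?y}$, and $\mathrm{bound}(?x)$, where $c$ is a URI or literal. The evaluation $[\![P]\!]_G$ is a set of *valuations*, that is, finite partial maps from variables to terms. Two valuations are *compatible* if they agree where both are defined.

A triple pattern yields the valuations of its variables that map it into $G$. AND yields the unions of compatible solutions of its operands, UNION is set union, and FILTER is selection. The solutions of $P_1\text{ OPT }P_2$ are those of $P_1\text{ AND }P_2$, together with the solutions of $P_1$ that are compatible with no solution of $P_2$.

**Definition 1.** The **depth** of a triple pattern is 0. AND and UNION take the maximum depth of their operands, FILTER leaves the depth unchanged, and
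$$\mathrm{depth}(P_1\text{ OPT }P_2)=\max\{\mathrm{depth}(P_1),\,1+\mathrm{depth}(P_2)\}.$$

Expressions compare terms only for equality. Hence, by induction on $P$:

**Fact 1.** Let $\rho$ be a computable injection on terms that fixes the constants of $P$, maps all other terms to URIs, and omits infinitely many URIs from its range. Then $\rho G$ is a graph without blank nodes, and $[\![P]\!]_{\rho G}=\rho[\![P]\!]_G$.

We abbreviate "computably enumerable" to c.e., and $\Sigma^0_d,\Pi^0_d$ denote the levels of the arithmetical hierarchy. For $i\in\{0,1\}$, let $K_i$ be the set of $e$ such that program $e$ halts on input $e$ with output $i$. A *separating set* contains $K_1$ and is disjoint from $K_0$.

A set $X\subseteq\mathbb N$ has *PA degree* if it computes a separating set. Equivalently, it computes a complete consistent extension of Peano arithmetic. No computable set has PA degree. The halting problem does, as do some sets of strictly lower degree [10, 15]. We use two classical results.

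**Fact 2** (effective completeness; see [10, 15])**.** If $X$ has PA degree, then every satisfiable first-order sentence has a model whose universe is an $X$-computable subset of $\mathbb N$ and whose relations are $X$-computable.

**Fact 3** (Davis, Putnam, Robinson, Matiyasevich; see [12])**.** Every c.e. relation on $\mathbb N$ has the form $\{\bar n:\exists\bar y\ f(\bar n,\bar y)=g(\bar n,\bar y)\}$ for polynomials $f,g$ with coefficients in $\mathbb N$.

## 3 Modeling a Computable Web

### 3.1 Data Model

Following [7], a *Web* is a tuple $W=(D,\mathit{data},\mathit{adoc})$. Here $D$ is a countable set of documents, $\mathit{data}$ assigns a finite graph to each document, and $\mathit{adoc}$ is a partial surjection from URIs to $D$. Different documents share no blank nodes. The union of the graphs of all documents is $\mathrm{AllData}(W)$. An *induced subweb* keeps some of the documents, with their data and the URIs that lead to them.

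To *look up* a URI $u$ is to obtain the finite list $\mathit{data}(\mathit{adoc}(u))$, or to learn that $\mathit{adoc}(u)$ is undefined.

**Definition 2.** A Web is **$X$-computable** if the result of looking up $u$ is computable from $u$ with oracle $X$. It is **computable** if no oracle is needed.

If $W$ is $X$-computable, then $\mathrm{AllData}(W)$ is $X$-c.e.

A *query* $q$ maps Webs to sets of valuations. It is *monotonic on* a class of Webs if $q(W')\subseteq q(W)$ whenever both Webs are in the class and $W'$ is an induced subweb of $W$.

### 3.2 Computation Model

An *LD machine* [7] is a Turing machine with an append-only output tape whose only access to the Web is by lookups.

**Definition 3.** A query $q$ is **eventually computable on** a class of Webs if some LD machine, run on any $W$ in the class, lists exactly the members of $q(W)$. The run need not halt.

The machine has no oracle of its own. In particular, its output on a computable Web is c.e.

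## 4 Full-Web Semantics

The full-Web query that uses $P$ is $\mathcal Q^P(W)=[\![P]\!]_{\mathrm{AllData}(W)}$. Its depth is that of $P$.

### 4.1 Monotonicity and Computability

Call $P$ *$X$-monotonic* if $[\![P]\!]_G\subseteq[\![P]\!]_H$ for all $X$-c.e. graphs $G\subseteq H$. Call $P$ *$X$-finitary* if every solution over an $X$-c.e. graph is a solution over some finite subset of that graph.

**Proposition 1.** *Let $X\subseteq\mathbb N$ and let $P$ be an expression.*

1. *$\mathcal Q^P$ is monotonic on the $X$-computable Webs if and only if $P$ is $X$-monotonic.*
2. *If $\mathcal Q^P$ is eventually computable on these Webs, then $P$ is $X$-monotonic.*
3. *If $P$ is $X$-monotonic and $X$-finitary, then $\mathcal Q^P$ is eventually computable on these Webs.*

Monotonicity is thus always necessary. Our first main result says when it is sufficient.

**Theorem 1.** *For $X\subseteq\mathbb N$ and $d\ge0$, the following are equivalent.*

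1. *Every full-Web query of depth at most $d$ that is monotonic on the $X$-computable Webs is eventually computable on them.*
2. *$d\le2$ or $X$ has PA degree.*

The second main result measures the failure. Let $u_n$ be a URI that spells $n$ in unary. For $Z\subseteq\mathbb N$, put $\Omega_Z=\{\{?x\mapsto u_n\}:n\in Z\}$.

**Theorem 2.** *There is a Web $W_\infty$, with lookups computable in polynomial time, such that for all $d\ge3$ and $Z\subseteq\mathbb N$ the following are equivalent.*

1. *$Z$ is $\Pi^0_d$.*
2. *$\mathcal Q^P(W_\infty)=\Omega_Z$ for some $P$ of depth at most $d$.*
3. *$\mathcal Q^P(W_\infty)=\Omega_Z$ for some $P$ of depth at most $d$ such that $\mathcal Q^P$ is monotonic on the $X$-computable Webs for every $X$ not of PA degree.*

Since the Web is fixed, knowing the server's program does not help. Nor does permission to retract reported solutions: already at depth 3 the result can be $\Pi^0_3$-complete, and so not computable in the limit.

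### 4.2 When Monotonicity Suffices

We describe solutions by formulas whose atoms are triple patterns and equalities. Let $\Phi_0$ consist of the formulas built by $\wedge$ and $\vee$ from atoms, inequalities, *true*, and *false*. Let $\Phi_{d+1}$ consist of those built by $\wedge$ and $\vee$ from members of $\Phi_0$ and formulas $\neg\exists\bar y\,\eta$ with $\eta\in\Phi_d$. The tuple $\bar y$ may be empty.

**Lemma 1.** *Let $P$ have depth at most $d$, and let $V$ be a finite set of variables. There is $\psi_{P,V}\in\Phi_d$, using only constants of $P$, such that for all graphs $G$ and valuations $\mu$ with domain $V$,*
$$\mu\in[\![P]\!]_G\iff G\models\psi_{P,V}(\mu).$$
*The quantifiers may range over any set of terms that includes $\mathrm{terms}(G)$.*

**Proposition 2.** *For every $X$, every $X$-monotonic expression of depth at most 2 is $X$-finitary.*

**Proposition 3.** *If $X$ has PA degree, then every $X$-monotonic expression is monotonic on all graphs and is $X$-finitary.*

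At depth 2, a solution without finite confirmation can be destroyed by finitely many new triples, as in Example 1. At greater depth we obtain the new triples from the compactness theorem.

Every Web is $X$-computable for some $X$ of PA degree, and the machine for Proposition 1(3) does not depend on $X$. So these propositions recover Hartig's equivalence. They also complete its proof: the completeness argument in [7] is an induction that appeals to monotonicity, although subexpressions of a monotonic expression need not be monotonic. By Theorem 2, no argument that applies equally to computable Webs can supply this step.

### 4.3 A Web of Arithmetic

Let $\sigma$ consist of the binary symbols $\le,\mathrm{Succ},\mathrm{Fst},\mathrm{Snd},\mathrm{Add},\mathrm{Mul},\mathrm{Sep}$. We also use a constant $0$. We define a structure $\mathfrak N$ on $\mathbb N$ in which $0$, $\le$, and $\mathrm{Succ}$ are standard.

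Let $\langle x,y\rangle=(x+y)(x+y+1)/2+y$ be Cantor's pairing function. The relations $\mathrm{Fst}$, $\mathrm{Snd}$, $\mathrm{Add}$, and $\mathrm{Mul}$ relate $\langle x,y\rangle$ to $x$, $y$, $x+y$, and $xy$, respectively. We write $\mathrm{pr}(p,x,y)$ for $\mathrm{Fst}(p,x)\wedge\mathrm{Snd}(p,y)$.

The equation $x+y=z$ is expressed by $\exists p\,(\mathrm{pr}(p,x,y)\wedge\mathrm{Add}(p,z))$, and products are expressed likewise. By Fact 3, every c.e. relation is therefore defined in $\mathfrak N$ by an existentially quantified conjunction of atoms without $\mathrm{Sep}$. Fix such definitions $\exists\bar y\,\delta_i(e,\bar y)$ of $K_0$ and $K_1$. We complete $\mathfrak N$ by letting $\mathrm{Sep}(e,b)$ hold if and only if $\delta_1(e,\bar y)$ holds for some $\bar y\le b$, where the bound applies to every entry.

Let $\theta$ be the universal closure of the conjunction of the following axioms.

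**(A1)** $\le$ is a linear order with least element $0$. If $\mathrm{Succ}(x,y)$, then $x<y$ and nothing lies strictly between them.

**(A2)** Pairing:

- $\mathrm{pr}(0,0,0)$
- $\mathrm{pr}(p,x',y)\wedge\mathrm{Succ}(p,q)\wedge\mathrm{Succ}(x,x')\wedge\mathrm{Succ}(y,y')\to\mathrm{pr}(q,x,y')$
- $\mathrm{pr}(p,0,y)\wedge\mathrm{Succ}(p,q)\wedge\mathrm{Succ}(y,y')\to\mathrm{pr}(q,y',0)$

**(A3)** Arithmetic, where $\gamma$ abbreviates $\mathrm{pr}(p,x,y)\wedge\mathrm{pr}(q,x,y')\wedge\mathrm{Succ}(y,y')$:

- $\mathrm{pr}(p,x,0)\to\mathrm{Add}(p,x)\wedge\mathrm{Mul}(p,0)$
- $\gamma\wedge\mathrm{Add}(p,z)\wedge\mathrm{Succ}(z,z')\to\mathrm{Add}(q,z')$
- $\gamma\wedge\mathrm{Mul}(p,z)\wedge\mathrm{pr}(r,z,x)\wedge\mathrm{Add}(r,w)\to\mathrm{Mul}(q,w)$

**(A4)** Separation:

- $\delta_1(e,\bar y)\wedge\bar y\le b\to\mathrm{Sep}(e,b)$
- $\delta_0(e,\bar y)\wedge\bar y\le b\to\neg\mathrm{Sep}(e,b)$

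We have $\mathfrak N\models\theta$; the last axiom holds because $K_0\cap K_1=\varnothing$. Since $\theta$ is universal, it passes to substructures.

**Lemma 2.** *Let $\mathfrak B\models\theta$, and let $a_0=0,a_1,\dots$ be a finite or infinite sequence in $\mathfrak B$ with $\mathrm{Succ}(a_n,a_{n+1})$ throughout.*

1. *Each element has at most one successor. The elements that are at most $a_n$ are exactly $a_0<\dots<a_n$.*
2. *If the sequence is infinite and omits an element $c$, then $\{e:\mathrm{Sep}(a_e,c)\}$ is a separating set.*

To publish $\mathfrak N$, choose two new URIs $R^+$ and $R^-$ for each $R\in\sigma$, and write $R^\pm(x,y)$ for the triple $(x,R^\pm,y)$. The graph $G_\infty$ contains $R^+(u_m,u_n)$ if $\mathfrak N\models R(m,n)$, and $R^-(u_m,u_n)$ otherwise. Let $G_n$ consist of its triples with subject and object among $u_0,\dots,u_n$.

The Web $W_\infty$ has one document for each $n$. It is retrieved by $u_n$ and contains $G_{n+1}$. Thus $\mathrm{AllData}(W_\infty)=G_\infty$. Lookups take polynomial time, because $n$ is given in unary and $\mathrm{Sep}$ is defined by a fixed number of bounded quantifiers.

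### 4.4 Making Queries Monotonic

The next definitions apply to arbitrary graphs, which may be incomplete or contradictory as descriptions of a structure.

**Definition 4.** A graph $G$ **decides** a set $I$ of terms if it contains at least one of $R^+(x,y)$ and $R^-(x,y)$ for all $x,y\in I$ and $R\in\sigma$. The set $I$ is a **block** of $G$ if:

- **(B1)** $u_0\in I$, and $G$ contains exactly one triple of each such pair;
- **(B2)** $G[I]\models\theta$, where $G[I]$ has universe $I$, interprets $0$ by $u_0$, and interprets $R$ by the $R^+$ triples;
- **(B3)** if ${\le^+}(x,y)\in G$ and $y\in I$, then $x\in I$.

We call $y$ a *successor of $x$ in $G$* if $\mathrm{Succ}^+(x,y)\in G$, and we put $I_b(G)=\{x:{\le^+}(x,b)\in G\}$.

**Definition 5.** A term $b$ is a **dead end** of $G$ if:

- **(D1)** $I_b(G)$ is a block that contains $b$;
- **(D2)** all successors of elements of $I_b(G)\setminus\{b\}$ lie in $I_b(G)$;
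- **(D3)** either $b$ has no successor, or it has exactly one successor $y$ and $G$ does not decide $I_b(G)\cup\{y\}$.

The graph $G$ is **perfect** if all its predicates are among the $R^\pm$ and the set of its subjects and objects is a block.

The following lemma is the heart of the construction.

**Lemma 3.** *Suppose $X$ does not have PA degree, $H$ is an $X$-c.e. graph, and $G\subseteq H$ decides $\{u_0\}$ and has no dead end. Then $H$ has no dead end. Moreover, if $H$ is perfect, then $G=H$.*

The first conclusion makes the absence of dead ends a monotonic condition. The second allows a query to test any property whatsoever on perfect graphs without losing monotonicity.

To state the resulting queries, consider formulas built by $\wedge,\vee,\exists,\neg$ from triple patterns over variables and URIs, and from equalities between a variable and a variable or URI. Their quantifiers range over $\mathrm{terms}(G)$. The *rank* of such a formula is its maximal nesting of $\neg$.

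**Lemma 4.** *For every such formula $\chi(x)$ there is an expression $P_\chi$ of depth at most $\max\{3,1+\mathrm{rank}(\chi)\}$ whose solutions over any graph $G$ are exactly the valuations $\{?x\mapsto a\}$ for which:*

1. *${\le^+}(a,a)\in G$;*
2. *$G$ decides $\{u_0\}$ and has no dead end;*
3. *if $G$ is perfect, then $G\not\models\chi(a)$.*

*The expression contains a triple pattern made of three distinct variables. It is $X$-monotonic for every $X$ not of PA degree.*

*Example 2.* Let $\chi$ be $\neg(x=x)$. The graph $G_\infty$ is perfect and has no dead end, since every $u_n$ violates (D3). Hence $P_\chi$ returns $\Omega_{\mathbb N}$ over $G_\infty$. Over $G_n$ it returns nothing, because $u_n$ is a dead end.

A machine that reports a solution on $W_\infty$ does so after finitely many lookups. It reports the same solution, wrongly, on the subweb consisting of the first $n$ documents for large $n$. So this query remains not eventually computable on computable Webs even if the machine is given an arbitrary oracle.

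## 5 Reachability-Based Semantics

A *reachability criterion* [7] is a computable predicate $c(t,u,P)$ of a triple, a URI, and an expression. Let $S$ be a finite set of seed URIs. The *reachable* documents are those retrieved by a seed and, recursively, those retrieved by a URI $u$ in a triple $t$ of a reachable document such that $c(t,u,P)$ holds. The query $\mathcal Q^{P,S}_c$ evaluates $P$ over the data of these documents.

The criterion $c_{\mathsf{All}}$ is always true. The criterion $c_{\mathsf{Match}}$ is true when $t$ matches a triple pattern of $P$. Restricting the scope of queries in either way does not help.

**Theorem 3.** *Let $c\in\{c_{\mathsf{All}},c_{\mathsf{Match}}\}$ and $S=\{u_0\}$. Theorem 2 holds with $\mathcal Q^{P,S}_c$ in place of $\mathcal Q^P$. In particular, some query of depth at most 3 under $c$-semantics is monotonic on computable Webs but not eventually computable on them.*

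## 6 Conclusions

The equivalence of monotonicity and eventual computability under full-Web semantics depends on Webs that no program can generate. PA degree is exactly the computational power that these Webs need, and depth 3 is exactly where they become necessary. From that depth on, queries that are monotonic on all computable Webs reach the same arithmetical levels as unrestricted queries. A system that admits such queries cannot rely on monotonicity over the data that servers can actually publish.

For reachability-based semantics we have transferred Theorem 2 to two criteria. We have not determined the thresholds of Theorem 1 for these semantics, and they may depend on the criterion.

## Appendix: Proofs

### A.1 Proof of Proposition 1

**Case 1, If.** The data of an $X$-computable Web is $X$-c.e., and it includes the data of every induced subweb.

**Case 1, Only if.** Let $G\subseteq H$ be $X$-c.e. graphs. By Fact 1 we may assume that they have no blank nodes. Fix a computable family of distinct URIs $v_s,w_s$ ($s\in\mathbb N$) with decidable range.

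Let $W'$ have one document for each $v_s$, containing the triples enumerated into $G$ within $s$ steps. Obtain $W^t$ by adding one document for each $w_s$ with $s\ge t$, containing the triples enumerated into $H$ within $s$ steps. These Webs are $X$-computable, $W'$ is an induced subweb of $W^t$, and their data are $G$ and $H$, respectively. Monotonicity of $\mathcal Q^P$ gives $[\![P]\!]_G\subseteq[\![P]\!]_H$.

**Case 2.** Use the same Webs, and let $\mu\in[\![P]\!]_G$. On $W'$ the machine reports $\mu$ after finitely many lookups. Choose $t$ so that none of these concerns a $w_s$ with $s\ge t$. The machine then also reports $\mu$ on $W^t$, so $\mu\in[\![P]\!]_H$.

**Case 3.** We use the algorithm of [7]. Look up all URIs in turn. After each lookup, evaluate $P$ over the finite set $T$ of triples retrieved so far and report all new solutions.

Finite graphs are $X$-c.e., so $X$-monotonicity makes every report correct. Each solution over $\mathrm{AllData}(W)$ is a solution over some finite subset $F$. By $X$-monotonicity it is reported once $F\subseteq T$. ∎

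### A.2 Proof of Lemma 1

We use induction on $P$, noting that $\Phi_d\subseteq\Phi_{d+1}$.

- For a triple pattern, take the pattern itself if $V$ is its set of variables, and *false* otherwise.
- For $P_1\text{ UNION }P_2$, take $\psi_{P_1,V}\vee\psi_{P_2,V}$.
- For a filter on $P_1$, the set $V$ determines all tests for boundness. The condition thus becomes a Boolean combination of equalities, whose negation normal form is in $\Phi_0$. Conjoin it with $\psi_{P_1,V}$.
- For $P_1\text{ AND }P_2$, take $\bigvee_{V_1\cup V_2=V}(\psi_{P_1,V_1}\wedge\psi_{P_2,V_2})$.
- For $P_1\text{ OPT }P_2$, take the disjunction of the formula for AND with
$$\psi_{P_1,V}\wedge\bigwedge_{V_2\subseteq\mathrm{vars}(P_2)}\neg\exists(V_2\setminus V)\,\psi_{P_2,V_2}.$$

Solutions of $P_2$ take values in $\mathrm{terms}(G)$. Hence the last formula has the intended meaning for every permitted range of the quantifiers. ∎

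### A.3 Proof of Proposition 2

Let $P$ be $X$-monotonic and of depth at most 2. Suppose that $G$ is $X$-c.e. and that $\mu\in[\![P]\!]_G$ is a solution over no finite subset of $G$. By Fact 1 we may assume that infinitely many URIs do not occur in $G$. Write $G$ as the union of finite graphs $F_0\subseteq F_1\subseteq\cdots$.

Let $\psi\in\Phi_2$ be the sentence $\psi_{P,\mathrm{dom}(\mu)}(\mu)$, with quantifiers ranging over all terms. Its negation is a positive Boolean combination of sentences $\exists\bar y\,\eta$ with $\eta\in\Phi_1$. Move these quantifiers outward, distribute, and merge conjunctions of negated existential formulas. This shows that $\neg\psi$ is equivalent to a finite disjunction of sentences
$$\exists\bar y\,\bigl(\alpha(\bar y)\wedge\neg\exists\bar z\,\beta(\bar y,\bar z)\bigr),\tag{1}$$
where $\alpha$ is a conjunction of atoms and inequalities, and $\beta\in\Phi_0$.

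One disjunct (1) holds in $F_n$ for all $n$ in an infinite set $J$. Choose witnesses $\bar c^{\,n}$. After thinning $J$, we may assume that all these tuples have the same equalities between coordinates, and that each coordinate either is constant or never repeats a value. Call coordinates of the second kind *moving*. A moving coordinate is never equal to a constant one.

Form $\bar c$ by keeping the constant coordinates and putting fresh URIs in the moving ones, with the same equalities between coordinates. Here *fresh* means not occurring in $G$, in $\psi$, or as a constant coordinate. Let $h_n$ map $\bar c$ to $\bar c^{\,n}$ and fix all other terms. Then $h_n$ fixes the terms of $G$ and the constants of $\psi$. Moreover, $h_n$ is injective on any given finite set of terms for all large $n\in J$, since the moving values eventually avoid that set.

Let $F$ be the set of triple atoms in $\alpha(\bar c)$. We have $h_n(F)\subseteq F_n$, and $h_n$ moves only URIs, so $F$ consists of RDF triples. The graph $H=G\cup F$ is $X$-c.e. It satisfies $\alpha(\bar c)$: the triples are present, and the equalities and inequalities transfer from $\alpha(\bar c^{\,n})$ by injectivity for large $n$.

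Suppose that $H\models\beta(\bar c,\bar e)$ for some $\bar e$. Triple atoms occur only positively in $\beta$, so some finite $H_0\subseteq H$ satisfies $\beta(\bar c,\bar e)$. For large $n\in J$ we have $h_n(H_0)\subseteq F_n$, and $h_n$ is injective on the terms of $\beta(\bar c,\bar e)$. Thus $F_n\models\beta(\bar c^{\,n},h_n\bar e)$, contrary to the choice of $\bar c^{\,n}$.

So $H$ satisfies (1), and $\mu\notin[\![P]\!]_H$. This contradicts $X$-monotonicity. ∎

### A.4 Proof of Proposition 3

**Monotonicity.** Suppose that some graphs $G\subseteq H$ have $\mu\in[\![P]\!]_G\setminus[\![P]\!]_H$, and put $V=\mathrm{dom}(\mu)$. Consider the first-order sentence, over two ternary relations $T_1,T_2$ and the constants of $P$, which states that:

- the constants are distinct and $T_1\subseteq T_2$;
- no literal constant is the first or second entry of a tuple in $T_2$;
- some assignment to $V$ satisfies $\psi_{P,V}$ over $T_1$ but not over $T_2$.

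This sentence is satisfiable, so it has an $X$-computable model by Fact 2. Identify the interpretations of the constants with those constants, and map the other elements computably and injectively to other URIs. Then $T_1\subseteq T_2$ become $X$-c.e. graphs. By Lemma 1 they contradict $X$-monotonicity.

**Finitariness.** Suppose that $\mu\in[\![P]\!]_G$, with domain $V$, is a solution over no finite subset of $G$. By Fact 1 we may assume that infinitely many URIs do not occur in $G$. Take one ternary relation, and a constant for every term of $G$ or $P$. Consider the theory which states that:

- the constants are distinct;
- every triple of $G$ is in the relation;
- no literal constant occurs in the first or second position;
- $\neg\psi_{P,V}(\mu)$ holds.

Every finite part of this theory is satisfied by a finite subset of $G$, over the universe of all terms. By compactness the theory has a countable model. Renaming its unnamed elements to unused URIs gives a graph $H\supseteq G$ with $\mu\notin[\![P]\!]_H$. This contradicts the monotonicity just proved. ∎

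### A.5 Proof of Lemma 2

Part 1 follows from (A1) by induction on $n$.

For part 2, Cantor's function satisfies
$$\langle0,0\rangle=0,\qquad\langle x+1,y\rangle+1=\langle x,y+1\rangle,\qquad\langle0,y\rangle+1=\langle y+1,0\rangle.$$
Induction on $\langle x,y\rangle$ using (A2) therefore gives $\mathfrak B\models\mathrm{pr}(a_{\langle x,y\rangle},a_x,a_y)$. Induction on $y$ using (A3) gives first $\mathrm{Add}(a_{\langle x,y\rangle},a_{x+y})$ and then $\mathrm{Mul}(a_{\langle x,y\rangle},a_{xy})$. Thus $n\mapsto a_n$ preserves every atom true in $\mathfrak N$ that does not use $\mathrm{Sep}$.

If $e\in K_i$, then $\mathfrak N\models\delta_i(e,m_1,\dots,m_k)$ for some $m_1,\dots,m_k$. Hence $\mathfrak B\models\delta_i(a_e,a_{m_1},\dots,a_{m_k})$. By part 1, $c$ lies above every $a_n$. Axiom (A4) with $b=c$ gives $\mathrm{Sep}(a_e,c)$ if $i=1$, and $\neg\mathrm{Sep}(a_e,c)$ if $i=0$. ∎

### A.6 Proof of Lemma 3

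We treat two cases together:

- (a) $b$ is a dead end of $H$, and $I=I_b(H)$;
- (b) $H$ is perfect, and $I$ is the set of its subjects and objects.

We must show that (a) is impossible and that (b) implies $G=H$. In both cases $I$ is a block of $H$. Put $\mathfrak B=H[I]$. In case (a), $b$ is the greatest element of $\mathfrak B$. Definition 5 and Lemma 2(1) give:

(∗) Each $x\in I$ has at most one successor in $H$. This successor lies in $I$, except possibly when $x=b$ in case (a).

A *chain* is a finite sequence $a_0=u_0,a_1,\dots,a_n$ such that each $a_{i+1}$ is a successor of $a_i$ in $G$, and $G$ decides $\{a_0,\dots,a_n\}$. By assumption, $u_0$ alone is a chain.

**Step 1: Every chain lies in $I$.** We have $u_0\in I$. Let $a_0,\dots,a_{n+1}$ be a chain with $a_0,\dots,a_n\in I$. By (∗), $a_{n+1}\in I$ unless we are in case (a) and $a_n=b$. In that event, Lemma 2(1) gives $I=\{a_0,\dots,a_n\}$. Then $G$, and hence $H$, decides $I\cup\{a_{n+1}\}$, which contradicts (D3) for $b$.

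**Step 2: Every chain can be extended.** Suppose that $a_0,\dots,a_n$ cannot be extended, and put $C=\{a_0,\dots,a_n\}$. By Step 1 and Lemma 2(1), $C$ is an initial segment of $\mathfrak B$. We show that $a_n$ is a dead end of $G$.

For $x,y\in C$ and $R\in\sigma$, the graph $G$ contains at least one of $R^\pm(x,y)$, and its superset $H$ contains exactly one. So they contain the same one. Thus $C$ satisfies (B1) in $G$. Also $G[C]$ is a substructure of $\mathfrak B$, which gives (B2).

If ${\le^+}(x,y)\in G$ with $y\in C$, then $x\in I$ by (B3) for $H$. So $x\le y$ in $\mathfrak B$, and $x\in C$. Hence $C$ is a block of $G$ and $I_{a_n}(G)=C$. This is (D1).

For $i<n$, the only successor of $a_i$ is $a_{i+1}$, by (∗). This is (D2). Again by (∗), $a_n$ has at most one successor in $G$. If it has one, say $y$, then $G$ does not decide $C\cup\{y\}$, since the chain cannot be extended. This is (D3).

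So $G$ has a dead end, contrary to assumption.

**Step 3: An infinite sequence exhausts $I$.** By Steps 1 and 2, there is an infinite sequence $a_0,a_1,\dots$ in $I$ whose finite prefixes are chains. Suppose that it omits some $c\in I$. By Lemma 2(2),
$$Y=\{e:\mathrm{Sep}^+(a_e,c)\in H\}$$
is a separating set.

We compute $Y$ from $X$ by enumerating $H$. Given $a_e$, wait for a successor of $a_e$ to appear; by (∗) it is $a_{e+1}$. To decide whether $e\in Y$, wait for $\mathrm{Sep}^+(a_e,c)$ or $\mathrm{Sep}^-(a_e,c)$; by (B1) exactly one appears. Thus $X$ has PA degree, a contradiction.

Consequently $I=\{a_0,a_1,\dots\}$. This set has no greatest element, so case (a) is impossible. In case (b), $G$ decides $I$, while $H$ consists of exactly one triple from each pair $R^\pm(x,y)$ with $x,y\in I$. Hence $G=H$. ∎

### A.7 Proof of Lemma 4

**From formulas to expressions.** We use the familiar simulation of difference by OPT (cf. [3]) and keep track of depth. With fresh variables $?s,?p,?o$, put
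$$P_1\text{ DIFF }P_2=\bigl(P_1\text{ OPT }(P_2\text{ AND }(?s,?p,?o))\bigr)\text{ FILTER }\neg\mathrm{bound}(?s).$$
Its solutions are the solutions of $P_1$ compatible with no solution of $P_2$. Its depth is that of $P_1\text{ OPT }P_2$.

Let $\varphi$ be a formula, and let $V$ be a finite set containing its free variables. We construct an expression $T(\varphi,V)$ of depth at most $\mathrm{rank}(\varphi)$ with the following property. Over a nonempty graph $G$, every solution binds all of $V$, and the restrictions of the solutions to $V$ are exactly the maps $V\to\mathrm{terms}(G)$ that satisfy $\varphi$. Whenever two expressions are combined, their variables outside $V$ are first renamed apart.

Let $A_V$ be the AND of one pattern of three fresh variables and, for each $v\in V$, the expression
$$(v,?p_v,?q_v)\text{ UNION }(?p_v,v,?q_v)\text{ UNION }(?p_v,?q_v,v)$$
with fresh $?p_v,?q_v$. It has depth 0 and produces all maps $V\to\mathrm{terms}(G)$. Define $T$ as follows.

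| $\varphi$ | $T(\varphi,V)$ |
|---|---|
| triple pattern | $A_V$ AND $\varphi$ |
| equality | $A_V$ FILTER $\varphi$ |
| $\varphi_1\wedge\varphi_2$ | $T(\varphi_1,V)$ AND $T(\varphi_2,V)$ |
| $\varphi_1\vee\varphi_2$ | $T(\varphi_1,V)$ UNION $T(\varphi_2,V)$ |
| $\exists y\,\varphi_1$, with $y$ renamed outside $V$ | $T(\varphi_1,V\cup\{y\})$ |
| $\neg\varphi_1$ | $A_V$ DIFF $T(\varphi_1,V)$ |

In the cases for $\wedge$ and $\neg$, compatibility means agreement on $V$. The property and the depth bound follow by induction.

**Ranks.** Suppose that $I$ is defined, possibly with parameters, by a formula $\iota$ of rank 0, and let $\xi$ be quantifier-free. The statement that some tuple from $I$ violates $\xi$ is
$$\exists\bar x\,\Bigl(\bigwedge_i\iota(x_i)\wedge\xi'\Bigr),$$
where $\xi'$ is the negation normal form of $\neg\xi$. It has rank at most 1. So the statement that all tuples from $I$ satisfy $\xi$ has rank at most 2. The same bounds hold for unrestricted variables.

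The sets $I_b(G)$ and $I_b(G)\cup\{y\}$, and the set of subjects and objects, have definitions of rank 0. Consequently:

- (B1) and (B2) have rank at most 2 for $I_b(G)$ and for the set of subjects and objects, because $\theta$ is universal.
- For $I_b(G)$, conditions (B3) and (D2) are universal statements and have rank at most 2. For the set of subjects and objects, (B3) holds automatically.
- "$b$ has at most one successor" and "all predicates are among the $R^\pm$" are universal and have rank at most 2.
- "$b$ has no successor" and "$b$ has a successor $y$ such that $G$ does not decide $I_b(G)\cup\{y\}$" have rank at most 1.
- "$b\in I_b(G)$" is an atom, and "$G$ does not decide $\{u_0\}$" has rank 1.

Thus being a dead end and being perfect are expressed by formulas of rank at most 2. The formula
$$\varphi_\chi(x)=(G\text{ does not decide }\{u_0\})\ \vee\ \exists b\,(b\text{ is a dead end})\ \vee\ \bigl(G\text{ is perfect}\wedge\chi(x)\bigr)$$
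has rank at most $\max\{2,\mathrm{rank}(\chi)\}$. Put
$$P_\chi=(?x,\le^+,?x)\text{ DIFF }T(\varphi_\chi,\{?x\}).$$
This expression has the stated depth and solutions, including none over the empty graph. It contains the pattern $(?s,?p,?o)$.

**Monotonicity.** Suppose that $X$ does not have PA degree, that $G\subseteq H$ are $X$-c.e., and that $a$ satisfies conditions 1–3 in $G$. Condition 1 persists in $H$, and $H$ decides $\{u_0\}$. By Lemma 3, $H$ has no dead end. If $H$ is perfect, then $H=G$ by the same lemma, so condition 3 also holds in $H$. ∎

### A.8 Proof of Theorem 2

We use the Web $W_\infty$ of Section 4.3. Clearly (3) implies (2).

**(2) implies (1).** Fix a c.e. graph $G$, and let quantifiers range over all terms. Formulas in $\Phi_0$ define c.e. relations. Formulas in $\Phi_1$ define Boolean combinations of c.e. relations, which are $\Sigma^0_2$. Hence formulas in $\Phi_2$ define $\Pi^0_2$ relations. By induction, formulas in $\Phi_d$ define $\Pi^0_d$ relations for every $d\ge2$.

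By Lemma 1, $[\![P]\!]_G$ is therefore $\Pi^0_d$ whenever $P$ has depth at most $d$. Taking $G=G_\infty$ shows that $Z$ is $\Pi^0_d$.

**(1) implies (3).** The complement of $Z$ is $\Sigma^0_d$. So there is a c.e. relation $E$ such that
$$n\notin Z\iff\exists y_1\neg\exists y_2\neg\cdots\exists y_{d-1}\neg E(n,y_1,\dots,y_{d-1}),$$
with $d-1$ negations.

Replace $E$ by an existentially quantified conjunction of atoms that defines it in $\mathfrak N$. Then replace each $R$ by $R^+$ and $0$ by $u_0$, and restrict each quantified variable $y$ by the conjunct ${\le^+}(y,y)$. The resulting formula $\chi$ has rank $d-1$, and $G_\infty\models\chi(u_n)$ if and only if $n\notin Z$.

The graph $G_\infty$ decides $\{u_0\}$ and is perfect. It has no dead end: by (D1) a dead end would be some $u_n$, and $u_n$ violates (D3). By Lemma 4, $P_\chi$ has depth at most $d$ and $\mathcal Q^{P_\chi}(W_\infty)=\Omega_Z$. Lemma 4 and Proposition 1(1) give the required monotonicity. ∎

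### A.9 Proof of Theorem 1

**(2) implies (1).** Let $\mathcal Q^P$ have depth at most $d$ and be monotonic on the $X$-computable Webs. By Proposition 1(1), $P$ is $X$-monotonic. It is $X$-finitary by Proposition 2 or Proposition 3. Now apply Proposition 1(3).

**(1) implies (2).** Suppose that $d\ge3$ and that $X$ does not have PA degree. Apply Theorem 2 to a $\Pi^0_3$ set $Z$ that is not c.e. We obtain a query of depth at most 3 that is monotonic on the $X$-computable Webs and has result $\Omega_Z$ on $W_\infty$. This Web is computable, so the output of every LD machine on it is c.e. Hence no LD machine lists $\Omega_Z$, and (1) fails. ∎

### A.10 Proof of Theorem 3

For every criterion and seed set, the reachable data of an $X$-computable Web is $X$-c.e., by breadth-first traversal. The upper bound in Section A.8 holds for all c.e. graphs, so (2) implies (1). Again (3) implies (2) trivially.

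For the remaining implication, take $P_\chi$ from Section A.8. A document that is reachable in an induced subweb is reachable in the whole Web. Hence the $X$-monotonicity of $P_\chi$ makes $\mathcal Q^{P_\chi,S}_c$ monotonic on the $X$-computable Webs, for every $X$ not of PA degree.

Every triple matches the pattern of three variables in $P_\chi$, so both criteria follow every link. The document retrieved by $u_n$ contains $\mathrm{Succ}^+(u_n,u_{n+1})$. All documents of $W_\infty$ are therefore reachable from $u_0$, and $\mathcal Q^{P_\chi,S}_c(W_\infty)=\Omega_Z$. The final assertion follows as in Section A.9. ∎
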